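\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Ideal-Gas and Coulomb-Gas Bounds on the Entanglement\\ of a Random Pure State in a Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random pure state of a large $N\times N$ system is very unlikely to be almost maximally entangled. We ask how much is gained by drawing the state from a well-chosen subspace of dimension $d$. Among subspaces whose projector has maximally mixed marginals, and for R\'enyi entropies of order $0<q\le2$, the best possible large-deviation function for high entanglement is that of an ideal gas. This fails for every $q>2$. For strongly expanding subspaces and $q\ge1$, the Coulomb-gas function of Nadal, Majumdar and Vergassola cannot be improved. Two further results hold for every subspace. The mean von Neumann entropy is at most $\ln(N/d)+\frac12+\dots+\frac1d$, and this is attained when $d$ divides $N$. The probability of coming within $\eps$ of the maximal entropy is $O(\eps^{(d-1)/2})$ as $\eps\to0$, and this order is attained exactly by Jordan algebras, up to a local unitary.
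\end{abstract}

\maketitle

Random states are a standard source of entanglement. If both parts of a system have dimension $N$, a uniformly distributed pure state has mean von Neumann entropy close to $\ln N-1/2$~\cite{Page}. Chance is very unlikely to close the remaining gap. Nadal, Majumdar and Vergassola~\cite{NMV} used a Coulomb gas to show that a R\'enyi entropy above its typical value has probability $e^{-2N^2\Phi}$. They computed $\Phi$ and found that, for large $N$, the probability of coming within $\eps$ of $\ln N$ scales as $\eps^{N^2/2}$.

One may try to do better by restricting the state to a subspace $V$, as a symmetry or a code does. The line through a maximally entangled state does perfectly, so the meaningful question is the cost per dimension of $V$. In this Letter we prove lower bounds on that cost and exhibit subspaces that attain them. A general subspace has no known joint density of Schmidt coefficients, so the Coulomb gas method is not available. We replace it by an inequality.

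We identify a state with an $N\times N$ complex matrix $\psi$ of unit Hilbert--Schmidt norm. Its reduced density matrix $\psi\psi^\dagger$ has eigenvalues $\lambda_j$. As in Ref.~\cite{NMV}, put $s=N^{q-1}\sum_j\lambda_j^q$, so that the R\'enyi entropy is $S_q=\ln N-(\ln s)/(q-1)$. To treat all $q>0$ together, we measure the distance from maximal entanglement by
\begin{equation}
u=\frac{s-1}{q-1}=\frac1N\sum_j f(N\lambda_j),\qquad
f(x)=\frac{x^q-1-q(x-1)}{q-1}\ge0 .
\end{equation}
At $q=1$ this means $f(x)=x\ln x-x+1$ and $u=\ln N-S_{VN}$. Let $V$ be a complex subspace of dimension $d\ge2$ and let $\psi$ be uniform on its unit sphere. We study
\[
P_V(\eps)={\rm Prob}(u\le\eps),
\]
the tail covered by regimes I and II of Ref.~\cite{NMV}.

An orthonormal basis $A_1,\dots,A_d$ of $V$ defines the map $\Lambda(Y)=(N/d)\sum_nA_nYA_n^\dagger$. We call $V$ \emph{balanced} if
\[
\sum_nA_nA_n^\dagger=\sum_nA_n^\dagger A_n=(d/N)\,\mathbf 1 ,
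\]
that is, if both reduced states are maximally mixed on average. We write $\theta(V)$ for the norm of $Y\mapsto\Lambda(Y)-(\Tr Y/N)\mathbf 1$ on Hilbert--Schmidt space. A sequence of subspaces is \emph{strongly expanding} if $\theta\to0$.

The full space is balanced with $\theta=0$. The symmetric and antisymmetric matrices are balanced with $\theta=1/(N\pm1)$. Two other balanced examples will be extremal.

(i) When $d$ divides $N$, the diagonal subspace $D_d$ consists of the matrices ${\rm diag}(z_1,\dots,z_d)\otimes\mathbf 1_{N/d}$.

(ii) When $d=2k+1$ and $N=\binom dk$, the fermionic subspace $F_d$ is spanned by the $d$ creation operators from $\bigwedge^k\mathbb C^d$ to $\bigwedge^{k+1}\mathbb C^d$. It is a known extremal example for noncommutative Khintchine inequalities~\cite{HM}.

For the full space, the distribution of entanglement has been worked out for the purity, the R\'enyi entropies and the von Neumann entropy~\cite{NMV,Facchi}. The underlying large-deviation principle is rigorous~\cite{LDP}. Typical entanglement has been studied in particular symmetry sectors~\cite{sectors}. For general subspaces, the tail estimates known to us come from concentration of measure~\cite{conc} and do not identify a rate function. The closest result on the mean is the recent proof that the normalized moments of square complex Wishart matrices are monotone in $N$~\cite{mono}. It implies the case $d=N^2$ of the first part of Theorem 3 below.

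We now state the results. The first involves noninteracting particles on the half line. Define
\begin{equation}
Z(\mu_1,\mu_2)=\int_0^\infty e^{-\mu_1x-\mu_2f(x)}dx,\qquad
I(\eps)=\sup_{\mu_1\in\mathbb R,\ \mu_2\ge0}\big[1-\mu_1-\mu_2\eps-\ln Z\big].
\label{I}
\end{equation}

\medskip
{\bf Theorem 1.} \emph{Let $0<q\le2$ and $\eps>0$. For every $N$, every balanced $V$ of dimension $d$, and all $\mu_1\in\mathbb R$, $\mu_2\ge0$,}
\begin{equation}
P_V(\eps)\le e^{\mu_2(1+\eps)}\exp\big\{-d\,[1-\mu_1-\mu_2\eps-\ln Z]\big\}.
\label{finite}
\end{equation}
\emph{With the supremum taken over all such $N$ and $V$,}
\begin{equation}
\lim_{d\to\infty}\frac1d\ln\sup_{N,V}P_V(\eps)=\lim_{d\to\infty}\frac1d\ln P_{D_d}(\eps)=-I(\eps).
\label{opt}
\end{equation}
\emph{The rate is positive exactly when $\eps<\bar\eps=[\Gamma(1+q)-1]/(q-1)$. For every $q>2$, the first limit differs from $-I(\eps)$, or does not exist, on an interval of values of $\eps$.}
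\medskip

The Coulomb gas gives a different function,
\begin{equation}
J(\eps)=\inf\Big\{-\iint\ln|x-y|\,d\nu(x)\,d\nu(y)-\frac12\ :\ \int x\,d\nu=1,\ \int f\,d\nu\le\eps\Big\},
\label{J}
\end{equation}
where $\nu$ runs over probability measures on $[0,\infty)$. This is the minimization solved in Ref.~\cite{NMV}. In its regimes I and II one has $J=2\Phi$, so $J$ is the cost per dimension of the full space.

\medskip
{\bf Theorem 2.} \emph{Let $q\ge1$ and $\eps>0$. Along any strongly expanding sequence of subspaces with $d\to\infty$,}
\[
\limsup\frac1d\ln P_V(\eps)\le-J(\eps).
\]

For $q=2$ the two rates are easy to compare. Expanding (\ref{I}) and using the formulas of Ref.~\cite{NMV} gives
\[
\begin{array}{lll}
\eps\to0:\quad& I\simeq-\frac12\ln\eps-\frac12\ln(2\pi/e),\qquad& J=-\frac12\ln\eps-\frac14,\\[4pt]
\eps\to1^-:\quad& I\simeq(1-\eps)^2/8,& J\simeq(1-\eps)^2/4 .
\end{array}
\]
The best balanced subspace therefore halves the cost near the typical purity. In the far tail it saves only $\frac12\ln2\pi-\frac34\approx0.169$ per dimension.

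The last two theorems concern the mean and the extreme tail. They need no assumption on $V$.

\medskip
{\bf Theorem 3.} \emph{For every subspace of dimension $d$ and every $0<q\le2$,}
\begin{equation}
\langle u\rangle\ge\frac1{q-1}\left[\frac{d^q\,\Gamma(d)\,\Gamma(1+q)}{\Gamma(d+q)}-1\right].
\label{mean}
\end{equation}
\emph{At $q=1$ this reads $\langle S_{VN}\rangle\le\ln(N/d)+\sum_{k=2}^d1/k$. Equality holds for $D_d$. For $q\ge2$ one has $\langle s\rangle\ge[2d/(d+1)]^{q-1}$, with equality for $F_d$.}
\medskip

As $d\to\infty$, Page's deficit $1/2$ can thus be lowered to $1-\gamma\approx0.423$ and no further. Here $\gamma$ is Euler's constant, and the value for $D_d$ is familiar from the theory of subentropy~\cite{JRW}. For $q>1$, the typical value $\bar s(q)$ of Ref.~\cite{NMV} is replaced by the optimal mean $\min\{\Gamma(1+q),2^{q-1}\}$.

We call $V$ a \emph{Jordan subspace} if it contains a unitary matrix $Q$ such that $VQ^\dagger$ is closed under adjoints and squares.

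\medskip
{\bf Theorem 4.} \emph{Fix $q>0$ and any subspace $V$, and let $\eps\to0$. If $V$ is a Jordan subspace, then $P_V(\eps)$ lies between two positive multiples of $\eps^{(d-1)/2}$. Otherwise $P_V(\eps)=O(\eps^{(d-1)/2+1/4})$. The constants depend on $V$ and $q$. The gap $1/4$ is optimal for every $d$.}
\medskip

We turn to the proofs. Let $z_1,\dots,z_d$ be independent standard complex Gaussians and put
\[
X(z)=\sqrt{N/d}\,\sum_nz_nA_n,\qquad W=XX^\dagger,\qquad \tilde W=X^\dagger X,\qquad \tau=\frac{|z|^2}d=\frac{\Tr W}N .
\]
The state $\psi=X/\|X\|$ is uniform in $V$ and independent of $\tau$, which has mean $1$ and variance $1/d$. Write the singular value decomposition as $X=\sum_j\sigma_jl_jr_j^\dagger$. The eigenvalues of $W$ are $w_j=\sigma_j^2=\tau N\lambda_j$. The subspace enters through the weights
\[
p_{jk}=\frac1d\sum_n|l_j^\dagger A_nr_k|^2 .
\]
We use the divided difference $h[x,y]=(h(x)-h(y))/(x-y)$, with $h[x,x]=h'(x)$.

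\medskip
{\em A transport inequality:} For every subspace $V$ and every smooth $h$ on $[0,\infty)$ with $h(0)=0$ and $h'>0$, we claim that
\begin{equation}
\Big\langle\exp\Big\{d\Big[\tau-\frac1N\sum_jh(w_j)+\sum_{j,k}p_{jk}\ln h[w_j,w_k]\Big]\Big\}\Big\rangle\le1 .
\label{key}
\end{equation}
The argument adapts Barthe's proof~\cite{Barthe} of the Brascamp--Lieb inequality to singular values.

The function $\kappa(w)=\sqrt{h(w)/w}$ is smooth and positive. The map $T(X)=\kappa(XX^\dagger)X$ keeps the singular vectors of $X$ and replaces $\sigma_j$ by $t_j=\sqrt{h(w_j)}$. To differentiate it, use the bases $l_j,r_k$ and write an increment as $B=H+iK$ with $H,K$ Hermitian. The formula for the derivative of a matrix function~\cite{Bhatia} gives
\[
(\delta W)_{jk}=(\sigma_j+\sigma_k)H_{jk}+i(\sigma_k-\sigma_j)K_{jk},\qquad
(\delta T)_{jk}=\kappa(w_j)B_{jk}+\kappa[w_j,w_k]\,(\delta W)_{jk}\,\sigma_k .
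\]
Hence
\[
(\delta T)_{jk}=c^-_{jk}H_{jk}+i\,c^+_{jk}K_{jk},\qquad c^\pm_{jk}=\frac{t_j\pm t_k}{\sigma_j\pm\sigma_k}>0,\qquad c^+_{jk}c^-_{jk}=h[w_j,w_k],
\]
with limits understood when a denominator vanishes. The derivative $T'$ is therefore symmetric and positive definite for the real inner product $(B,C)={\rm Re}\Tr B^\dagger C$.

Multiplication by $i$ exchanges $H$ and $K$ up to a sign. Also $|H_{jk}|^2+|K_{jk}|^2=(|B_{jk}|^2+|B_{kj}|^2)/2$. It follows that
\begin{equation}
(B,(\ln T')B)+(iB,(\ln T')\,iB)=\sum_{j,k}|B_{jk}|^2\ln h[w_j,w_k].
\label{pair}
\end{equation}

Let $\Pi$ be the orthogonal projection onto $V$, and define $y(z)\in\mathbb C^d$ by $X(y)=\Pi\,T(X(z))$. The derivative of $z\mapsto y$ is the compression of $T'$ to $V$. It is positive definite everywhere, so the map is injective. If $e_1,\dots,e_{2d}$ are orthonormal eigenvectors of the compression, Jensen's inequality gives
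\[
\ln\det\frac{\partial y}{\partial z}=\sum_m\ln(e_m,T'e_m)\ge\sum_m(e_m,(\ln T')e_m)=d\sum_{j,k}p_{jk}\ln h[w_j,w_k].
\]
For the last step we evaluated the trace in the real orthonormal basis $\{A_n,iA_n\}$ and used (\ref{pair}). Moreover,
\[
|y|^2=\frac dN\|\Pi T\|^2\le\frac dN\sum_jh(w_j).
\]
By injectivity, $\pi^{-d}\int e^{-|y(z)|^2}\det(\partial y/\partial z)\,d^{2d}z\le1$. Inserting the last two estimates gives (\ref{key}).

\medskip
{\em The ideal gas (Theorem 1):} Let $V$ be balanced. Then $\sum_kp_{jk}=\sum_jp_{jk}=1/N$ for every $X$. Let $U$ be smooth on $[0,\infty)$ with $U'''\le0$ and $Z=\int_0^\infty e^{-U}<\infty$. Choose
\[
h(x)=-\ln\Big(Z^{-1}\int_x^\infty e^{-U}\Big),\qquad\text{so that}\qquad
h-\ln h'=U+\ln Z,\qquad \frac1{h'(x)}=\int_0^\infty e^{U(x)-U(x+y)}dy .
\]
Since $U''$ is nonincreasing, $U(x)-U(x+y)$ is convex in $x$. An integral of log-convex functions is log-convex, so $\ln h'$ is concave. Since $h[x,y]$ is the average of $h'$ between $x$ and $y$,
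\[
\ln h[x,y]\ge\int_0^1\ln h'\big(tx+(1-t)y\big)\,dt\ge\tfrac12\ln h'(x)+\tfrac12\ln h'(y).
\]
The double sum in (\ref{key}) is thus at least $N^{-1}\sum_j\ln h'(w_j)$, and we obtain
\begin{equation}
\int_{\mathbb C^d}\frac{d^{2d}z}{\pi^d}\exp\Big[-\frac dN\Tr U(W)\Big]\le\Big(\int_0^\infty e^{-U(x)}dx\Big)^d .
\label{BL}
\end{equation}
Equality holds for $D_d$. For subspaces of diagonal matrices, (\ref{BL}) is a case of the geometric Brascamp--Lieb inequality~\cite{BLB} and needs no condition on $U'''$. That condition is what allows noncommuting matrices here.

We apply (\ref{BL}) to $U=\mu_1x+\mu_2f$, for which $U'''=\mu_2q(q-2)x^{q-3}\le0$. This $U$ need not be smooth at the origin, so we first use $U(x+\delta)$ and then let $\delta\to0$ by Fatou's lemma. Direct substitution shows that
\begin{equation}
N^{-1}\Tr f(W)=\tau^qu+f(\tau).
\label{radial}
\end{equation}
Thus (\ref{BL}) says that $\langle\exp\{d[(1-\mu_1)\tau-\mu_2\tau^qu-\mu_2f(\tau)]\}\rangle\le Z^d$. Restrict the average to $u\le\eps$ and apply Jensen's inequality to the independent variable $\tau$:
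\[
P_V(\eps)\exp\big\{d\,[1-\mu_1-\mu_2\eps\langle\tau^q\rangle-\mu_2\langle f(\tau)\rangle]\big\}\le Z^d .
\]
Because $f''$ is nonincreasing, so is $f(x)/(x-1)^2$, which equals $1$ at $x=0$. Therefore $\langle f(\tau)\rangle\le1/d$ and $\langle\tau^q\rangle=1+(q-1)\langle f(\tau)\rangle\le1+1/d$. This proves (\ref{finite}) and the upper bound in (\ref{opt}).

Next we record the properties of $I$. Let $\xi$ be exponential with mean $1$, so that $\bar\eps=\langle f(\xi)\rangle$. By Jensen's inequality, the bracket in (\ref{I}) is at most $\mu_2(\bar\eps-\eps)$ for either sign of $\mu_2$. Hence $I=0$ for $\eps\ge\bar\eps$, and for $\eps\le\bar\eps$ the constraint $\mu_2\ge0$ can be dropped. For $\eps<\bar\eps$, taking $\mu_1=1$ and small $\mu_2>0$ shows that $I>0$.

Let $\rho$ be the uniform density on a short interval centred at $1$, with $\int\rho f\le\eps$. Jensen's inequality gives $I(\eps)\le1+\int\rho\ln\rho$. So $I$ is finite and convex on $(0,\infty)$, and hence continuous.

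For $D_d$, the pair $(\tau,N^{-1}\Tr f(W))$ is the mean of $d$ independent copies of $(\xi,f(\xi))$. By (\ref{radial}), the condition $u<\eps$ defines an open set of such pairs. It contains $(1,\eps')$ whenever $0<\eps'<\eps$. For $\eps\le\bar\eps$, the Cram\'er rate at that point is $I(\eps')$. Cram\'er's lower bound for open sets, which needs no moment assumption~\cite{DZ}, gives
\[
\liminf d^{-1}\ln P_{D_d}(\eps)\ge-I(\eps').
\]
Letting $\eps'\uparrow\eps$ proves (\ref{opt}) for $\eps\le\bar\eps$. Larger $\eps$ follow by monotonicity.

Finally, consider $F_d$. Its creation operators $a_n^\dagger$ are orthogonal and have equal norms. Both $\sum_na_n^\dagger a_n$ and $\sum_na_na_n^\dagger$ equal $k+1$ on the relevant spaces, so $F_d$ is balanced. For $X=\sum_nz_na_n^\dagger$, the matrix $X^\dagger X$ is $|z|^2$ times the projector onto states in which the mode $z$ is empty. This projector has rank $\binom{d-1}k=N(d+1)/(2d)$. Every state of $F_d$ therefore has
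\begin{equation}
s=[2d/(d+1)]^{q-1}.
\label{fermi}
\end{equation}
The function $\ln\Gamma(1+q)-(q-1)\ln2$ is strictly convex and vanishes at $q=1$ and $q=2$. So for $q>2$ the interval $(2^{q-1}-1)/(q-1)\le\eps<\bar\eps$ is nonempty. On it $P_{F_d}(\eps)=1$ for all odd $d$, although $I(\eps)>0$. This completes the proof.

\medskip
{\em The Coulomb gas (Theorem 2):} When $\theta$ is small, the weights $p_{jk}$ act like the constant $1/N^2$, and the logarithmic interaction reappears. Call $h$ admissible if it is smooth, $h(0)=0$, $h'>0$, and $h'=1$ outside a bounded set. Then $x-h(x)$ is bounded. The kernel $\ln h[x,y]$ tends to $0$ as $\max(x,y)\to\infty$, so it is continuous on the compact square $[0,\infty]^2$. The functional
\[
G_h(\nu)=\int(x-h)\,d\nu+\iint\ln h[x,y]\,d\nu\,d\nu
\]
is therefore weakly continuous.

Let $\nu_W=N^{-1}\sum_j\delta_{w_j}$. For bounded $\varphi$ and $\chi$,
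\[
\sum_{j,k}p_{jk}\,\varphi(w_j)\chi(w_k)=\frac1N\Tr\big[\varphi(W)\Lambda(\chi(\tilde W))\big].
\]
This differs from $\int\varphi\,d\nu_W\int\chi\,d\nu_W$ by at most $\theta\|\varphi\|_\infty\|\chi\|_\infty$. By the Stone--Weierstrass theorem, $\ln h[x,y]$ is a uniform limit of finite sums of such products. The bracket in (\ref{key}) thus equals $G_h(\nu_W)+o(1)$, uniformly in $X$. Markov's inequality gives
\begin{equation}
{\rm Prob}\big(G_h(\nu_W)>c\big)\le e^{-cd+o(d)}.
\label{markov}
\end{equation}

We next show that every $\nu$ with mean $1$ satisfies
\begin{equation}
\sup_hG_h(\nu)\ge-\iint\ln|x-y|\,d\nu\,d\nu-\frac12 .
\label{dual}
\end{equation}
If $\nu$ has an atom at $x_0$, take $h'\ge1$, $h\le x+1$ and $h'(x_0)\to\infty$. Then $G_h(\nu)\to\infty$.

Otherwise, a continuous nondecreasing map $h_0:[0,\infty)\to[0,4]$ with $h_0(0)=0$ carries $\nu$ to the Mar\v cenko--Pastur law. That law has mean $1$, and its value of $\iint\ln|x-y|$ is $-1/2$. Fix $0<\delta<1$. Choose admissible $h_m$ converging pointwise to $h_0+\delta x$, with $h_m'\ge\delta$ and $h_m\le x+4$. Dominated convergence in the first term of $G$ and Fatou's lemma in the second give
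\[
\liminf_m G_{h_m}(\nu)\ge-\delta+\iint\ln\frac{|h_0(x)-h_0(y)|}{|x-y|}\,d\nu\,d\nu .
\]
Letting $\delta\to0$ proves (\ref{dual}).

Let $\mathcal C$ be the set of measures allowed in (\ref{J}). It is weakly compact, because $f(x)/x\to\infty$ when $q\ge1$. Fix $c<J(\eps)$. By (\ref{dual}), finitely many open sets $\{G_h>c\}$ cover $\mathcal C$. By compactness again, for some $\eta>0$ they also cover all dilations of members of $\mathcal C$ by factors in $[1-\eta,1+\eta]$.

If $u\le\eps$ and $|\tau-1|\le\eta$, then $\nu_W$ is such a dilation. Independence and (\ref{markov}) give
\[
P_V(\eps)\,{\rm Prob}(|\tau-1|\le\eta)\le e^{-cd+o(d)}.
\]
The second factor tends to $1$. Letting $c\uparrow J(\eps)$ proves the theorem.

\medskip
{\em The mean (Theorem 3):} For an unbalanced subspace the marginals of $p_{jk}$ are not uniform. We handle this with a damped form of the continuous operator scaling flow~\cite{KLLR}, combined with the integration by parts used for matrix Khintchine inequalities~\cite{Tropp}.

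For the moment let $X=\sum_nz_nB_n$ with arbitrary $N\times N$ matrices $B_n$. Put
\[
R=\sum_nB_nB_n^\dagger,\qquad \tilde R=\sum_nB_n^\dagger B_n,\qquad M=\Tr R,\qquad h(x)=1-e^{-x},\qquad g(x)=\int_0^x\frac{h(y)}y\,dy .
\]
We claim that
\begin{equation}
\langle\Tr g(W)\rangle\le N\ln(1+M/N).
\label{ein}
\end{equation}

Write $h(x)=x\,\omega(x)$, with $\omega$ entire. Then $\Tr h(W)=\sum_n\bar z_n\Tr[B_n^\dagger\,\omega(W)X]$. Gaussian integration by parts replaces $\bar z_n$ by $\partial/\partial z_n$. On powers this derivative acts as
\[
\frac{\partial}{\partial z_n}(W^{m}X)=\sum_{a=0}^{m}W^aB_n\tilde W^{m-a}.
\]
Summing the power series of $\omega$ gives
\[
\langle\Tr h(W)\rangle=\Big\langle\sum_{n,j,k}|l_j^\dagger B_nr_k|^2\,h[w_j,w_k]\Big\rangle .
\]
Since $h'=1-h$ is convex, $h[x,y]\le1-\frac12h(x)-\frac12h(y)$. Therefore
\begin{equation}
\Big\langle\Tr h(W)+\tfrac12\Tr Rh(W)+\tfrac12\Tr\tilde Rh(\tilde W)\Big\rangle\le M .
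\label{ibp}
\end{equation}

Now let the coefficients evolve by $\dot B_n=-\frac12B_n-\frac14(RB_n+B_n\tilde R)$. Then
\[
\dot M=-M-\tfrac12\Tr R^2-\tfrac12\Tr\tilde R^2\le-M(1+M/N),
\]
so the flow exists for all positive times and tends to zero. Because $xg'(x)=h(x)$, the left side of (\ref{ibp}) is exactly the rate of decrease of $\langle\Tr g(W)\rangle$. The left side of (\ref{ein}) thus decreases at rate at most $M$, and the right side at rate at least $M$. Both tend to zero, which proves (\ref{ein}).

Return to the original normalization of $W$ and take $B_n=\sqrt{tN/d}\,A_n$. For all $t>0$ we get
\[
N^{-1}\langle\Tr g(tW)\rangle\le\ln(1+t)=\langle g(t\xi)\rangle .
\]
By scaling, each of the integrals
\[
\int_0^\infty g(tx)\,\frac{dt}{t^{1+q}}\quad(0<q<1),\qquad\int_0^\infty[tx-g(tx)]\,\frac{dt}{t^{1+q}}\quad(1<q<2)
\]
is a finite positive multiple of $x^q$. Also $\langle\Tr W\rangle=N$. Hence $N^{-1}\langle\Tr W^q\rangle$ is at most $\Gamma(1+q)$ in the first range and at least $\Gamma(1+q)$ in the second, with equality for $D_d$.

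By independence, $N^{-1}\langle\Tr W^q\rangle=\langle\tau^q\rangle\langle s\rangle$, where $\langle\tau^q\rangle=\Gamma(d+q)/[d^q\Gamma(d)]$. This proves (\ref{mean}). The cases $q=1$ and $q=2$ follow by continuity.

For $q\ge2$, let $s_2$ denote the value of $s$ at order $2$. The inequality $S_q\le S_2$ reads $s\ge s_2^{q-1}$. Jensen's inequality and $\langle s_2\rangle\ge2d/(d+1)$ give the remaining bound, and (\ref{fermi}) shows that it is attained.

\medskip
{\em The extreme tail (Theorem 4):} Let $E(X)=XX^\dagger-\mathbf 1$, and let $v(\delta)$ be the volume of $\{X\in V:\|E(X)\|\le\delta\}$. The ratio $f(x)/(x-1)^2$ is continuous and positive on $[0,N]$, so $u$ is comparable to $\|N\psi\psi^\dagger-\mathbf 1\|^2$. For $X=r\sqrt N\psi$,
\[
\|E(X)\|^2=r^4\|N\psi\psi^\dagger-\mathbf 1\|^2+N(r^2-1)^2 .
\]
Polar coordinates then give $c\,\delta P_V(c\delta^2)\le v(\delta)\le C\delta P_V(C\delta^2)$ for small $\delta$. It suffices to show that $v(\delta)$ has order $\delta^d$ for a Jordan subspace and is $O(\delta^{d+1/2})$ otherwise.

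If $V$ contains no unitary, then $v(\delta)=0$ for small $\delta$. Otherwise, by compactness, it is enough to bound the volume near each unitary $Q\in V$. Replacing $V$ by $VQ^\dagger$, we may take $Q=\mathbf 1$.

Let $\mathcal H$ be the real space of Hermitian elements of $V$, and let $m$ be its dimension. Since $\mathcal H\cap i\mathcal H=0$, we have $m\le d$. The derivative of $E$ at $\mathbf 1$ is $B\mapsto B+B^\dagger$. It has kernel $i\mathcal H$ and rank $2d-m$, so the local volume is $O(\delta^{2d-m})$. This is always $O(\delta^d)$, and it is $O(\delta^{d+1})$ unless $m=d$.

Suppose that $m=d$. Then $V=\mathcal H+i\mathcal H$ is closed under adjoints. For $H,K\in\mathcal H$,
\[
E(\mathbf 1+H+iK)=2H+H^2+K^2+i[K,H].
\]
Split $E=Y+E^\perp$ into its components along and orthogonal to $\mathcal H$. By the inverse function theorem, $(Y,K)$ are local coordinates on $V$. On $Y=0$ we have $H=O(\|K\|^2)$, and hence
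\[
E^\perp=(K^2)^\perp+O(\|K\|^3).
\]

Assume that $K_0^2\notin\mathcal H$ for some $K_0\in\mathcal H$. In these coordinates, some component of $E^\perp$ then has second derivative along $K_0$ bounded away from zero near the origin. On each line in that direction, the condition $\|E^\perp\|\le\delta$ holds on a set of length $O(\sqrt\delta)$. Together with $\|Y\|\le\delta$, this gives local volume $O(\delta^{d+1/2})$.

If there is no such $K_0$, then $\mathcal H$ is closed under squares, and by polarization so is $V$. In that case $V$ is a Jordan subspace. This proves both upper bounds.

Conversely, let $V$ be a Jordan subspace, normalized so that the unitary in its definition is $\mathbf 1$. Then $m=d$, and all powers of any $K\in\mathcal H$ lie in $\mathcal H$. The matrices $e^{iK}$ with $K$ small form a $d$-dimensional manifold of unitaries in $V$. A tube around it gives $v(\delta)\ge c\,\delta^d$.

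To see that the gap is optimal, take the matrices ${\rm diag}(z_1,\dots,z_d,(z_1+z_2)/2)$. Their unitaries have $z_1=z_2$ and form a manifold of dimension $d-1$, so this is not a Jordan subspace. The condition $\|E\|\le\delta$ holds when every $|z_n|$ is within $c\delta$ of $1$ and the phases of $z_1$ and $z_2$ differ by at most $c\sqrt\delta$. Hence $v(\delta)\ge c'\delta^{d+1/2}$, which completes the proof.

Theorem 4 explains the exponent $\beta N^2/4$ found in Ref.~\cite{NMV} for Dyson index $\beta$. A Jordan algebra of Hermitian matrices is isomorphic to a direct sum of spin factors and algebras of real, complex or quaternionic Hermitian matrices~\cite{JNW}. The last three are realized by the symmetric, the general and, for even $N$, the antisymmetric complex matrices. With $n$ distinct Schmidt coefficients they have $d=n+\beta n(n-1)/2$, where $\beta=1,2,4$. Their exponent $(d-1)/2\simeq\beta n^2/4$ is the smallest that a subspace of that dimension can have.

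\medskip
In conclusion, linear constraints can make high entanglement more likely, but only within the limits found here. For strongly expanding subspaces and $q\ge1$, the cost per dimension is at least that of the Coulomb gas. Among balanced subspaces and for $q\le2$, the best choice removes the repulsion between Schmidt coefficients altogether. For $q>2$ the fermionic subspace does better on an interval of entropies, and we have not determined the optimal rate there. We also do not know whether Theorem 1 holds for unbalanced subspaces. Theorems 3 and 4 show that such subspaces cannot improve either the mean or the exponent of the extreme tail.

\end{document}
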